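# Band-limited extensions of one-sided sequences in $\ell_p$: the critical exponents $4/3$ and $4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies, in norms other than the energy norm, the closed time domain equation that extends a band-limited sequence from its exactly known semi-infinite past. The band is any finite union of arcs that leaves a spectrum gap. For $1<p<\infty$, the Tikhonov regularized solutions converge in $\ell_p$ to the true future for all band-limited sequences from $\ell_p$ if and only if $4/3<p<4$. The same holds for the unregularized iterations. As the penalty $\rho$ tends to zero, the worst relative error of the regularized solution has the exact order $\log\log(1/\rho)$ for $p=4/3$ and $p=4$, and the order of an explicit power of $\log(1/\rho)$ beyond these exponents. For square-summable sequences with spectrum in a fixed closed arc inside the band, the peak value can be amplified by a factor of exact order $(\log(1/\rho))^{1/6}$. Averaging over the penalty restores convergence for all $1<p<\infty$.

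## I. Introduction

We study extrapolation of band-limited sequences from a half-line, without probabilistic assumptions. Dokuchaev [1] reduced this problem to the closed equation
$$(1+\rho)y=Ay+a(x).$$
Here $y$ is the sought future, $a(x)$ is computed from the past, $A$ is the ideal low-pass filter compressed to the future times, and $\rho>0$ is a Tikhonov penalty. If the past comes from a band-limited sequence of finite energy, then the solution converges in $\ell_2$ to the true future as $\rho\to0$.

The energy norm says little about how the error is distributed in time. The unknown in this equation is a whole future path, and one would like to know whether its computed version can contain bursts that are absent from the signal. The present paper therefore asks: *in which norms $\ell_p$ does the extension converge, and how large can its peaks be?*

Most of the existing theory is set in Hilbert space. This applies to the iterations of Gerchberg and Papoulis [2], [3] and to their analysis as alternating projections [4]. The operator $A$ was diagonalized on $\ell_2$ by Rosenblum [5]; see [6] for the continuous time case. Sharp rates for recovery of a single value from finitely many samples were obtained in [7]. Instability of Tikhonov regularization in the uniform norm under adversarial noise was studied in [8]. The effect found below occurs with exact data.

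Two earlier results are closest to ours.

* Patil [9] used the same Toeplitz resolvent to recover a function of the Hardy class $H^p$ from a part of the circle. His result gives convergence for all $1<p<\infty$, with the norm taken in the *frequency* domain.
* Duduchava's theory of Toeplitz operators on $\ell_p$ (see [10, Ch. 6]) shows that the spectrum of $A$ is a lens bounded by two circular arcs joining $0$ and $1$. This gives solvability of the equation for each fixed $\rho>0$, but no bounds uniform in $\rho$. The lens leaves the unit disc for $p\notin[4/3,4]$, so the powers of $A$ are unbounded for these $p$. The spectrum does not decide whether they are bounded for the other $p$.

We show that, in the time domain and for $1<p<\infty$, the regularized extension converges for all band-limited inputs exactly when $4/3<p<4$. We find the order of the worst error for every such $p$ (Theorem 1), and the order of the worst peak for spectra that stay away from the band edges (Theorem 2). We also prove that the iterations converge exactly for $4/3<p<4$ (Theorem 3). Finally, we locate the error in time and remove the divergence by averaging (Theorem 4). All results cover several bands. We have not found them in the literature even for the low-pass band.

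The range $4/3<p<4$ is familiar from mean convergence of Legendre and Hermite series [11], [12]. From these works we borrow the plan of reducing a Christoffel–Darboux type kernel to weighted Hilbert transforms. The finite rank identity in Lemma 1 is of the kind known for integrable operators [13]. The main work is in estimates that are uniform as $\rho\to0$, and in a cancellation that holds for any number of bands.

## II. Some definitions and background

Let $\ell_p$ be the space of complex $p$-summable sequences on $\mathbb Z$, and let $1/p+1/q=1$. The past is $\{t<0\}$ and the future is $\{t\ge0\}$. Let $P$ be multiplication by the indicator of the future, and let $\ell_p^+=P\ell_p$.

We identify $\omega$ with the point $e^{i\omega}$ of the unit circle $\mathbb T$ and write $\widehat x(\omega)=\sum_t x(t)e^{it\omega}$. Compared with [1], time is shifted by one and the sign of $\omega$ is reversed. For a bounded function $\phi$ on $\mathbb T$, let $M(\phi)$ be the filter that multiplies $\widehat x$ by $\phi$, and let $T(\phi)=PM(\phi)$ on $\ell_2^+$.

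The *band* $E\ne\mathbb T$ is a union of $N\ge1$ disjoint closed arcs of positive length, and $G=\mathbb T\setminus E$. The filter $H=M(1_E)$ is bounded on $\ell_p$ for $1<p<\infty$, by M. Riesz's theorem on the discrete Hilbert transform. Let
$$\ell_p^{BL}=\{x\in\ell_p:Hx=x\},\qquad \ell_p^{BL}(J)=\{x\in\ell_p:M(1_J)x=x\},$$
where $J\subset E$ is an arc. Put $A=PH$ on $\ell_p^+$ and $a(x)=PH(I-P)x$. We consider the solution $y_\rho\in\ell_p^+$ of
$$(1+\rho)y=Ay+a(x),\qquad \rho>0,\tag{2.1}$$
and the iterations
$$y^{(0)}=0,\qquad y^{(n+1)}=Ay^{(n)}+a(x).\tag{2.2}$$
The setting of [1] is $E=[-\Omega,\Omega]$ and $p=2$.

If $x\in\ell_p^{BL}$, then $a(x)=(I-A)Px$. Hence
$$Px-y_\rho=\rho(1+\rho-A)^{-1}Px,\qquad Px-y^{(n)}=A^nPx.\tag{2.3}$$

A nonzero sequence from $\ell_2$ that vanishes on a half-line cannot have $\widehat x=0$ on an arc [14, Theorem 17.18]. Therefore $1$ is not an eigenvalue of the self-adjoint operator $0\le A\le I$. By the spectral theorem, both operators in (2.3) tend to zero strongly on $\ell_2^+$.

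**Remark 1.** We restrict attention to band-limited inputs for the following reason. If $y\in\ell_2^+$ solves (2.1) with $\rho=0$, and $u=(I-P)x+y$, then $P(I-H)u=0$. By the uniqueness theorem just quoted, $u=Hu$. Thus the unregularized equation is solvable only for pasts of band-limited sequences. The solvability for all inputs stated in [1, Theorem 1] needs this restriction, and we do not use that statement.

For $\omega$ in the interior of $E$, define
$$\tau(\omega)=\frac1{8\pi}\int_G\frac{d\varphi}{\sin^2((\omega-\varphi)/2)}.\tag{2.4}$$
We have $\tau>0$ and $\tau''>0$, and $\tau\to\infty$ at the edges of $E$. So $\tau$ has exactly one critical point on each arc of $E$. We call these points the *critical frequencies*, and we denote by $\Theta$ the set of the values of $\tau$ at them. For the low-pass band,
$$\tau(\omega)=\frac{\sin\Omega}{2\pi(\cos\omega-\cos\Omega)},\qquad \Theta=\Big\{\frac{\cot(\Omega/2)}{2\pi}\Big\},$$
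and the critical frequency is $0$.

The notations $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $E$, $p$, and the fixed sets $J$, $\Sigma$ below. We write $\|\cdot\|_p$ also for operator norms.

## III. The main results

Let $L=\max\{2,\log(1+1/\rho)\}$, and let
$$\Gamma_p(L)=\begin{cases}1,&4/3<p<4,\\ \log L,&p=4/3\ \text{ or }\ p=4,\\ L^{\frac23\left(\left|\frac1p-\frac12\right|-\frac14\right)},&\text{otherwise.}\end{cases}$$

### A. Regularized setting

**Theorem 1.** *Let $1<p<\infty$.*

*(i) For every $\rho>0$ and $x\in\ell_p$, equation (2.1) has a unique solution in $\ell_p^+$. If $x\in\ell_p^{BL}$, then*
$$\|Px-y_\rho\|_p\lesssim\Gamma_p(L)\|x\|_p .$$

*(ii) Let $p\notin(4/3,4)$, and let $J\subset E$ be a closed arc of positive length. If $p\le4$, assume that $J$ has a critical frequency in its interior. Then, for every small enough $\rho$, there is a nonzero $x\in\ell_p^{BL}(J)$ such that*
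$$\|Px-y_\rho\|_p\gtrsim\Gamma_p(L)\|x\|_p .$$

**Corollary 1.** *If $4/3<p<4$, then $\|Px-y_\rho\|_p\to0$ as $\rho\to0$ for all $x\in\ell_p^{BL}$. If $p$ and $J$ are as in Theorem 1(ii), and $\rho_n\to0$ is any sequence, then $\sup_n\|y_{\rho_n}\|_p=\infty$ for all $x$ in a dense $G_\delta$ subset of $\ell_p^{BL}(J)$.*

The arc $J$ can be arbitrarily short. So the divergence persists however far the spectrum of the signal is from filling the band.

### B. The peak value

**Theorem 2.** *Let $\Sigma$ be a compact subset of the interior of $E$, and let $\Sigma$ have a nonempty interior. For all small enough $\rho$,*
$$\sup\frac{\|y_\rho\|_\infty}{\|x\|_\infty}\asymp\Big(\log\frac1\rho\Big)^{1/6},$$
*where the supremum is over all nonzero $x\in\ell_2$ such that $\widehat x=0$ outside $\Sigma$.*

If $E$ is symmetric, then the equation has real coefficients. Taking real or imaginary parts gives the lower bounds for real sequences, with the spectral sets replaced by their symmetrizations.

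### C. Iterations

**Theorem 3.** *Let $1<p<\infty$. The iterations (2.2) converge in $\ell_p$ to $Px$ for all $x\in\ell_p^{BL}$ if and only if $4/3<p<4$. In this range,*
$$\|(\zeta-A)^{-1}\|_p\lesssim|\zeta-1|^{-1}\quad(|\zeta|>1),\qquad \sup_n\big(\|A^n\|_p+n\|A^{n+1}-A^n\|_p\big)<\infty.$$

## IV. Localization of the error and stabilization

Informally, the regularized extension keeps the frequency $\omega$ until the time $\tau(\omega)L$ and suppresses it afterwards. Frequencies close to a critical one are cut off almost simultaneously, and their errors can add up coherently, as light does at a caustic. This suggests that the trouble is confined to the times near $\theta L$, $\theta\in\Theta$. The next theorem makes this precise for $p\ge2$. Let
$$d(t)=d_L(t)=L^{-2/3}+\min\{1,\operatorname{dist}(t/L,\Theta)\}.$$

**Theorem 4.** *Let $x\in\ell_p^{BL}$.*

*(i) If $2\le p<\infty$, then $\|d_L^{1/4}(Px-y_\rho)\|_p\lesssim\|x\|_p$, and the left hand side tends to zero as $\rho\to0$.*

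*(ii) Let $1<p<\infty$ and $\rho_k=1/(e^k-1)$, and let*
$$\bar y_n=\frac1n\sum_{k=n+1}^{2n}y_{\rho_k}.$$
*Then $\|\bar y_n\|_p\lesssim\|x\|_p$, and $\|Px-\bar y_n\|_p\to0$ as $n\to\infty$.*

Statement (ii) is an analogue of Cesàro summation. It requires only the solution of (2.1) for several values of the penalty.

## V. Proofs

We use van der Corput's estimates [15, Ch. VIII, §1.2]. On an interval, with a real phase $\Phi$ and $\|b\|_*=\sup|b|+\int|b'|$,
$$\Big|\int be^{i\Phi}\Big|\lesssim\frac{\|b\|_*}{\inf|\Phi'|},\qquad \Big|\int be^{i\Phi}\Big|\lesssim\frac{\|b\|_*}{\inf|\Phi''|^{1/2}}.\tag{5.1}$$
The first estimate requires $\Phi'$ to be monotone. Below, $\Phi'=L\tau-t$ with $\tau$ a fixed rational function of $e^{i\omega}$, so this holds after splitting into a bounded number of intervals.

### A. The matrix of the error operator

For $|\operatorname{Im}\lambda|<\pi$, define on $\ell_2^+$
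$$S_\lambda=T(e^{\lambda1_G})^{-1}=\big(A+e^\lambda(I-A)\big)^{-1}.$$
This operator is analytic in $\lambda$. For $\lambda=\log(1+1/\rho)$, it equals $\rho(1+\rho-A)^{-1}$.

Let $z_1,\dots,z_{2N}$ be the edges of $E$. Put $\epsilon_j=1$ if an arc of $G$ starts at $z_j$ in the counterclockwise direction, and $\epsilon_j=-1$ otherwise. For $|z|<1$, let
$$g(z)=\frac1{4\pi}\int_G\frac{e^{i\varphi}+z}{e^{i\varphi}-z}\,d\varphi=\frac{|G|}{4\pi}+\frac i{2\pi}\sum_j\epsilon_j\log(1-z/z_j).$$
We have $0\le\operatorname{Re}g\le1/2$. Away from the edges, $g$ continues analytically across $\mathbb T$, with boundary values $g=\frac12 1_G-i\psi$, where $\psi$ is real.

Put $v_j(z)=(1-z/z_j)^{-1}$. Since $\sum\epsilon_j=0$,
$$\tau(z):=-zg'(z)=\frac i{2\pi}\sum_j\epsilon_jv_j(z).$$
On the circle, $\tau=\psi'$ is real. Differentiation under the integral shows that it agrees with (2.4) inside $E$.

Let $V$ be the linear span of the $v_j$. For $v\in V$, let $U_\lambda[v](t)$ be the $t$-th Taylor coefficient of $ve^{-\lambda g}$. The identity $v_j(z)+\overline{v_j(\zeta)}-1=(1-z\bar\zeta)v_j(z)\overline{v_j(\zeta)}$ gives
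$$B(z,\zeta):=\frac{\tau(z)-\overline{\tau(\zeta)}}{1-z\bar\zeta}=\frac i{2\pi}\sum_j\epsilon_jv_j(z)\overline{v_j(\zeta)}.\tag{5.2}$$

**Lemma 1.** *(i) For real $\lambda$ and $f=e^{-\lambda g}$, we have $S_\lambda P=M(f)PM(\bar f)$ on $\ell_2$.*

*(ii) If $B(z,\zeta)=\sum b_{kl}e_k(z)\overline{e_l(\zeta)}$ with $e_k\in V$, then, for $|\operatorname{Im}\lambda|<\pi$ and $t,m\ge0$,*
$$(t-m)S_\lambda(t,m)=\lambda\sum_{k,l} b_{kl}\,U_\lambda[e_k](t)\,\overline{U_{\bar\lambda}[e_l](m)}.\tag{5.3}$$

*Proof of Lemma 1.* For real $\lambda$, both $f$ and $1/f$ are bounded analytic functions, and $|f|^{-2}=e^{\lambda1_G}$ on $\mathbb T$. Hence $T(e^{\lambda1_G})=T(1/\bar f)T(1/f)$ and $S_\lambda=T(f)T(\bar f)$. This gives (i) and
$$\sum_{t,m\ge0}S_\lambda(t,m)z^t\bar\zeta^m=\frac{f(z)\overline{f(\zeta)}}{1-z\bar\zeta}.$$
Apply $z\partial_z-\bar\zeta\partial_{\bar\zeta}$. This operator annihilates $z\bar\zeta$, and $zf'=\lambda\tau f$. So the right hand side becomes $\lambda B(z,\zeta)f(z)\overline{f(\zeta)}$. This proves (5.3) for real $\lambda$. Both sides of (5.3) are analytic in $\lambda$, and (ii) follows. $\Box$

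### B. Estimates for the coefficients

From now on,
$$\operatorname{Re}\lambda\ge-1,\qquad|\operatorname{Im}\lambda|\le\pi/2,\qquad L=\max\{2,\operatorname{Re}\lambda\},\qquad\sigma_j=-\frac{\epsilon_j\operatorname{Im}\lambda}{2\pi}.\tag{5.4}$$
Then $|\sigma_j|\le1/4$ and $|\lambda|\lesssim L$. The spectral theorem gives $\|S_\lambda\|_2\lesssim1$.

For $\theta\in\Theta$, let $Z_\theta$ be the finite set of interior points of $E$ where $\tau=\theta$. Let $Z_\theta^0\subset Z_\theta$ consist of the critical frequencies among them. Put
$$V_0=V,\qquad V_1=\{v\in V:v=0\text{ on }Z^0_\theta\},\qquad V_2=\{v\in V:v=0\text{ on }Z_\theta\}.$$

Choose small disjoint neighbourhoods of the points of $Z_\theta$. Then choose $\delta\in(0,1)$ so small that $|\tau-\theta|\ge2\delta$ on the rest of $E$, and so that the intervals $[\theta-\delta,\theta+\delta]$, $\theta\in\Theta$, are disjoint. Define the *windows*
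$$D_\theta=\{t\ge0:|t/L-\theta|\le\delta\}.$$
On $D_\theta$, we have $d(t)=L^{-2/3}+|t/L-\theta|$.

**Lemma 2.** *Under (5.4), the following holds.*

*(i) $|U_\lambda[v_j](t)|\lesssim L^{-1/2}d(t)^{-1/4}(1+t/L)^{\sigma_j}$ for all $t\ge0$.*

*(ii) For fixed $v\in V_n$, $n\in\{0,1,2\}$, we have $|U_\lambda[v](t)|\lesssim L^{-1/2}d(t)^{(n-1)/4}$ for $t\in D_\theta$.*

*Proof of Lemma 2.* Let $s=s(z)$ be the distance from $z$ to the nearest edge. Write $ve^{-\lambda g}=be^{-Lg}$ with $b=ve^{-(\lambda-L)g}$. The number $\lambda-L$ is bounded, and $|e^{-(\lambda-L)g}|\asymp\prod_k|z-z_k|^{-\sigma_k}$ in the disc. Since $\sigma_k\le1+\sigma_j$, we obtain for $v=v_j$
$$|b|\lesssim s^{-1-\sigma_j},\qquad|b'|\lesssim s^{-2-\sigma_j}.\tag{5.5}$$
On the circle, $|\tau|\le C_0/s$ for a constant $C_0$, and $|\tau'|\asymp s^{-2}$ near the edges.

Fix a large constant $K$, then a small constant $\kappa$, and put
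$$r=\frac{\kappa}{1+\max\{K,t/L\}}.$$
We compute $U_\lambda[v](t)$ by Cauchy's formula along the boundary of $\{|z|<1,\ s(z)>r\}$.

*Step 1: the small arcs $|z-z_k|=r$.* The set $G$ contains an arc of length $r$ adjacent to $z_k$. Its contribution to the Poisson integral gives $\operatorname{Re}g(z)\ge(1-|z|)/(16\pi r)$. Also, $t\log(1/|z|)\le2\kappa L(1-|z|)/r$. For $\kappa\le1/(64\pi)$, it follows that
$$|e^{-Lg(z)}z^{-t}|\le\exp\Big(-\frac{L(1-|z|)}{32\pi r}\Big).$$
On the small arc, $1-|z|$ is comparable to the distance from $z$ to the nearer end of that arc. By (5.5), these arcs contribute
$$\lesssim r^{-1-\sigma_j}\cdot r/L\asymp L^{-1}(1+t/L)^{\sigma_j}.$$

The rest of the contour lies on $\mathbb T$. There the integrand is $b\,e^{-L1_G/2}e^{i\Phi}$, with $\Phi=L\psi-t\omega$.

*Step 2: $t>KL$.* Where $s\ge2C_0L/t$, we have $|\Phi'|\ge t/2$. By (5.1) and (5.5), this part contributes $\lesssim t^{-1}(t/L)^{1+\sigma_j}$. On the remaining part, $s\asymp L/t$ and $|\Phi''|\gtrsim L(t/L)^2$. It contributes $\lesssim L^{-1/2}(L/t)(t/L)^{1+\sigma_j}$. This proves (i) for $t>KL$.

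*Step 3: $t\le KL$.* Now $r$ is a constant, and $b$, $b'$ are uniformly bounded on the contour. The small arcs and $G$ contribute $O(1/L)$. This is acceptable in all cases, since $d\ge L^{-2/3}$.

If $t$ is in no window, then $|\tau-t/L|+|\tau'|\gtrsim1$ on the part of the contour in $E$. Then (5.1) gives $O(L^{-1/2})$.

Let $t\in D_\theta$. Outside the chosen neighbourhoods of $Z_\theta$, we have $|\Phi'|\ge\delta L$, and the contribution is $O(1/L)$. Consider one neighbourhood, with a coordinate $u$ centred at its point of $Z_\theta$. Put $\nu=1$ if $v$ vanishes at this point, and $\nu=0$ otherwise. Then $|b|\lesssim|u|^\nu$ and $|\tau-\theta|\gtrsim u^2$.

Take a large constant $C_1$ and write $d=d(t)$. Where $|u|\ge C_1d^{1/2}$, we have $|\Phi'|\gtrsim Lu^2$. Applying (5.1) on dyadic intervals, and using $Ld^{3/2}\ge1$, we bound this part by
$$L^{-1}d^{\nu/2-1}\le L^{-1/2}d^{\nu/2-1/4}.$$

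Where $|u|\le C_1d^{1/2}$, we have $\|b\|_*\lesssim d^{\nu/2}$. We claim that this part obeys the same bound $L^{-1/2}d^{\nu/2-1/4}$. There are three cases.

* The point is not critical. Then $|\Phi''|\gtrsim L$, and (5.1) applies.
* The point is critical and $|t/L-\theta|\le L^{-2/3}$. Then the length of the interval is $\lesssim d^{1/2}\asymp L^{-1/2}d^{-1/4}$.
* The point is critical and $|t/L-\theta|>L^{-2/3}$. Then $|\Phi'|\gtrsim Ld$ for $|u|\le d^{1/2}/C_1$, and $|\Phi''|\gtrsim Ld^{1/2}$ on the rest. Again (5.1) applies.

Thus every neighbourhood contributes $\lesssim L^{-1/2}d^{-1/4}$, and $\lesssim L^{-1/2}d^{1/4}$ if $v$ vanishes at its centre. In addition, the neighbourhood of a noncritical point always contributes $\lesssim L^{-1/2}$, because $|\Phi''|\gtrsim L$ throughout it. This proves (ii) and completes the proof of (i). $\Box$

### C. Upper bounds for the error operator

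The next lemma is a quantitative form of the classical inequality for the Hilbert transform with a power weight.

**Lemma 3.** *Let $1<p<\infty$, $|\sigma|\le1/4$, $\mu\ge1$, $2\le R\le\infty$, and $X(t)=\mu+|t-t_0|$. Let $b_1,b_2$ be supported on $\{X\le R\mu\}$, with $|b_1|\le X^\sigma$ and $|b_2|\le X^{-\sigma}$. Then the matrix with zero diagonal and off-diagonal entries $b_1(t)b_2(m)/(t-m)$ has $\ell_p$ norm*
$$\lesssim\sum_{|n|\le\log_2R}\frac{(1+2^{n\sigma})2^{n/p}}{1+2^n}.\tag{5.6}$$
*This sum is bounded independently of $R$ if $-1/p<\sigma<1/q$. It is $\lesssim\Gamma_p(L)$ if $R=2L^{2/3}$.*

*Proof of Lemma 3.* Bounded diagonal factors can be removed, so let $b_1=X^\sigma$ and $b_2=X^{-\sigma}$ on the support. Subtract the Hilbert matrix $1/(t-m)$, which is bounded on $\ell_p$. Since $|X(t)-X(m)|\le|t-m|$,
$$\frac{|(X(t)/X(m))^\sigma-1|}{|t-m|}\lesssim\frac{1+(X(t)/X(m))^\sigma}{X(t)+X(m)}.\tag{5.7}$$
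The set $\{2^j\mu\le X<2^{j+1}\mu\}$ has $O(2^j\mu)$ elements. By Hölder's inequality, the $(j,k)$ block of the right hand side has norm at most a constant times the term of (5.6) with $n=j-k$. Young's inequality gives (5.6). The last two assertions follow by summing geometric progressions. $\Box$

**Lemma 4.** *(i) If $\lambda\ge0$ and $1<p<\infty$, then $\|S_\lambda\|_p\lesssim\Gamma_p(L)$.*

*(ii) If $\lambda\ge0$ and $2\le p<\infty$, then $\|d^{1/4}S_\lambda\|_p\lesssim1$.*

*(iii) If $4/3<p<4$, then $\|S_\lambda\|_p\lesssim1$ for all $\lambda$ satisfying (5.4).*

*Proof of Lemma 4.* The diagonal entries are bounded by $\|S_\lambda\|_2\lesssim1$. Let $\sigma_*=|\operatorname{Im}\lambda|/(2\pi)$. In all three statements, $\sigma_*$ is bounded by a fixed number less than $\min\{1/p,1/q\}$.

Let $D_\theta'$ be the window with $\delta/2$ in place of $\delta$, and let $D'=\bigcup_\theta D'_\theta$. We divide the off-diagonal pairs $(t,m)$ into three classes.

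*Class 1: $t$ and $m$ are in the same window $D_\theta$.* Here we need a cancellation. By (5.2), $B(z,\zeta)=0$ for distinct points $z,\zeta\in Z_\theta$. Also, $B(e^{i\omega},e^{i\omega})=i\tau'(\omega)$. Hence
$$B=0\quad\text{on }(Z_\theta^0\times Z_\theta)\cup(Z_\theta\times Z_\theta^0).\tag{5.8}$$

Extend a basis of $V_2$ to a basis of $V_1$, and then to a basis $\{e_k\}$ of $V_0$. Let $n_k$ be the largest $n$ such that $e_k\in V_n$. Expand $B=\sum b_{kl}e_k(z)\overline{e_l(\zeta)}$.

If $n_k=0$, then the $k$-th coordinate functional vanishes on $V_1$. So it is a linear combination of evaluations at points of $Z^0_\theta$. Likewise, if $n_k\le1$, it is a combination of evaluations at points of $Z_\theta$. By (5.8),
$$b_{kl}=0\quad\text{whenever }n_k+n_l\le1.$$

Now use (5.3), Lemma 2(ii), and $d\le2$. The block is a bounded number of terms of the form
$$\frac{b_1(t)b_2(m)}{t-m},\qquad|b_1|\lesssim d^{\sigma},\quad|b_2|\lesssim d^{-\sigma},\quad\sigma=\frac{n_k-1}4\in\Big\{0,\pm\frac14\Big\}.\tag{5.9}$$
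On $D_\theta$, we have $Ld(t)=L^{1/3}+|t-\theta L|$. Lemma 3 with $\mu=L^{1/3}$ and $R=2L^{2/3}$ bounds the norm by $\Gamma_p(L)$.

For (ii), the terms with $\sigma=0$ or $\sigma=1/4$ are uniformly bounded, since $p\ge2$. In a term with $\sigma=-1/4$, both $d^{1/4}b_1$ and $b_2$ are bounded, so Lemma 3 applies with $\sigma=0$.

*Class 2: the other pairs with $t\in D'$ or $m\in D'$.* Suppose that $t\in D'_\theta$ and $m\notin D_\theta$. Then $|t-m|\gtrsim L+m$. By (5.2), (5.3) and Lemma 2(i),
$$|S_\lambda(t,m)|\lesssim L^{-1}d(t)^{-1/4}d(m)^{-1/4}(1+m/L)^{\sigma_*-1}.\tag{5.10}$$
Let $w_p=1$ for $p<4$, $w_4=(\log L)^{1/4}$, and $w_p=L^{\frac23(\frac14-\frac1p)}$ for $p>4$. Direct summation shows that $d^{-1/4}$ has $\ell_p$ norm $\lesssim L^{1/p}w_p$ on the union of the windows. Outside the windows, $d\asymp1$.

Since $q(1-\sigma_*)>1$, the rank one majorant (5.10) has norm $\lesssim w_pw_q\lesssim\Gamma_p(L)$. The case $m\in D'_\theta$, $t\notin D_\theta$ is symmetric. For (ii), the factor $d(t)^{-1/4}$ disappears in both cases, and the bound becomes $w_q=1$.

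*Class 3: the remaining pairs.* Here $d(t)\asymp d(m)\asymp1$. The indicator of this class is, off the diagonal, a signed sum of a bounded number of indicators of product sets. Indeed, the class is $(D')^c\times(D')^c$ with the squares $(D_\theta\setminus D_\theta')^2$ removed.

Use (5.3) with the expansion (5.2). Replacing $\lambda$ by $\bar\lambda$ changes the sign of $\sigma_j$. So, by Lemma 2(i), the $j$-th term has the form $b_1(t)b_2(m)/(t-m)$ with
$$|b_1(t)|\lesssim(L+t)^{\sigma_j},\qquad|b_2(m)|\lesssim(L+m)^{-\sigma_j}.$$
Lemma 3 with $\mu=L$, $t_0=0$ and $R=\infty$ gives a uniform bound. $\Box$

Whenever $S_\lambda$ is bounded on $\ell_p^+$, it is the inverse of $A+e^\lambda(I-A)$ on that space. Indeed, the two inverse identities hold on the dense set $\ell_2^+\cap\ell_p^+$.

### D. Lower bounds for the error operator

**Lemma 5.** *Let $p\in(1,4/3]\cup[4,\infty]$, and let $J$ be as in Theorem 1(ii). For all large real $\lambda=L$, there is a nonzero $x$, with $\widehat x$ smooth and supported inside $J$, such that $\|S_LPx\|_p\gtrsim\Gamma_p(L)\|x\|_p$. Here $\Gamma_\infty(L)=L^{1/6}$.*

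*Proof of Lemma 5.* For a smooth $\beta\ge0$ supported inside $E$, let $x[\beta]$ be the sequence with transform $\beta e^{iL\psi}$. On $E$, we have $f=e^{iL\psi}$, so $M(\bar f)x[\beta]$ has transform $\beta$. Suppose that $\beta$ and $\gamma$ have disjoint supports. By Lemma 1(i) and Abel summation,
$$\langle S_LPx[\beta],x[\gamma]\rangle=\frac1{8\pi^2}\iint\beta(\omega)\gamma(\varphi)\Big(1-i\cot\frac{\omega-\varphi}2\Big)d\omega\,d\varphi.\tag{5.11}$$
It remains to choose $\beta$ and $\gamma$ and to bound the norms of the two sequences from above.

Fix a critical frequency $\omega_0$, which lies inside $J$ if $p\le4$, and let $\theta=\tau(\omega_0)$. Fix a nonzero smooth $\beta_0\ge0$ supported in $(1,2)$, and a small $h_0>0$. For $L^{-1/3}\le h\le h_0$, put
$$x_h^\pm=x\big[\beta_0(\pm(\omega-\omega_0)/h)\big].$$
On the support of the bump, $|\Phi''|\asymp Lh$. Also, $|\Phi'|\ge|t-\theta L|/2$ if $|t-\theta L|$ exceeds a large multiple of $Lh^2$. Since $Lh^3\ge1$, (5.1) gives
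$$|x_h^\pm(t)|\lesssim(Lh)^{-1/2}\Big(1+\frac{|t-\theta L|}{Lh^2}\Big)^{-1}.\tag{5.12}$$
Hence $\|x_h^\pm\|_p\lesssim N_p(h):=(Lh)^{-1/2}(Lh^2)^{1/p}$ for $1<p\le\infty$.

For $h=L^{-1/3}$, this also holds with $p=1$. Indeed, in the variable $(\omega-\omega_0)/h$, the function $L(\psi(\omega)-\theta\omega)$ has uniformly bounded first and second derivatives on the support. Two integrations by parts give $|x_h^\pm(t)|\lesssim h(1+h|t-\theta L|)^{-2}$, and $N_1(h)=1$.

*The case $4<p\le\infty$.* Take a fixed nonzero $\beta$ whose support lies inside $J$ and contains no critical frequency. By (5.1), $|x[\beta](t)|\lesssim L^{-1/2}(1+|t|/L)^{-1}$. Thus $\|x[\beta]\|_p\lesssim L^{1/p-1/2}$.

Pair it with $x_k^-$, where $k=L^{-1/3}$, so that $N_q(k)=L^{-1/(3p)}$. The real part of (5.11) is $\gtrsim k$. Therefore
$$\frac{\|S_LPx[\beta]\|_p}{\|x[\beta]\|_p}\gtrsim\frac{L^{-1/3}}{L^{1/p-1/2}L^{-1/(3p)}}=L^{\frac16-\frac2{3p}}=\Gamma_p(L).$$

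*The other cases.* For $x_h^+$ and $x_k^-$, the cotangent in (5.11) is positive and $\asymp1/(h+k)$. Hence
$$\frac{-\operatorname{Im}\langle S_LPx_h^+,x_k^-\rangle}{N_p(h)N_q(k)}\asymp\frac{hk}{(h+k)N_p(h)N_q(k)}\asymp\begin{cases}(h/k)^{1/2-2/p},&k\le h,\\(k/h)^{2/p-3/2},&h\le k.\end{cases}\tag{5.13}$$
For $p<4/3$, take $h=L^{-1/3}$ and $k=h_0$. This gives $L^{\frac23(\frac1p-\frac34)}=\Gamma_p(L)$.

For $p=4$ or $p=4/3$, let $h$ and $k$ run over the numbers $2^{-j}h_0\ge L^{-1/3}$, $j\ge0$. There are $\asymp\log L$ of them. Put
$$x=\sum_h\frac{x_h^+}{N_p(h)},\qquad x'=\sum_k\frac{x_k^-}{N_q(k)}.$$
Summing (5.12) over $h$ gives $|x(t)|\lesssim(L^{1/3}+|t-\theta L|)^{-1/p}$ for $|t-\theta L|\le L$, and $|x(t)|\lesssim L^{1-1/p}/|t-\theta L|$ otherwise. Hence $\|x\|_p\lesssim(\log L)^{1/p}$. In the same way, $\|x'\|_q\lesssim(\log L)^{1/q}$.

All the quantities (5.13) are positive, and at least half of them are $\asymp1$. So $|\langle S_LPx,x'\rangle|\gtrsim(\log L)^2$, and $\|S_LPx\|_p\gtrsim\|x\|_p\log L$. $\Box$

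### E. Proofs of the theorems

*Proof of Theorem 1.* Take $\lambda=\log(1+1/\rho)$. By Lemma 4(i), $1+\rho-A$ is invertible on $\ell_p^+$. By (2.3), $Px-y_\rho=S_\lambda Px$ for $x\in\ell_p^{BL}$. Lemmas 4(i) and 5 give the two estimates. $\Box$

The convergence statements all follow from one observation. Suppose that a family of operators tends to zero strongly on $\ell_2^+$ and is bounded on $\ell_p^+$ for each $p$ in an open interval containing $2$. Then it tends to zero strongly on each of these spaces. By density, it suffices to check this on finitely supported sequences. For $p\ge2$, use $\|\cdot\|_p\le\|\cdot\|_2$. For $p<2$, use Hölder's inequality between $\ell_2$ and $\ell_{p_1}$, with $p_1<p$ in the interval.

*Proof of Corollary 1.* The first assertion follows from Lemma 4(i) and the observation. The second follows from Theorem 1(ii) and the Banach–Steinhaus theorem on the Banach space $\ell_p^{BL}(J)$. $\Box$

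*Proof of Theorem 2.* We have $y_\rho=Px-S_LPx$ for small $\rho$. The lower bound follows from Lemma 5 with $p=\infty$ and an arc $J\subset\Sigma$.

For the upper bound, let $\|x\|_\infty=1$. Choose a smooth $\chi$ supported inside $E$ and equal to $1$ on $\Sigma$. Let $K_1=2\max_{\operatorname{supp}\chi}\tau$. Let $\phi(t)=1$ for $t\le K_1L$ and $\phi(t)=0$ for $t\ge2K_1L$, with $\phi$ linear in between. Write $x'=\phi x$ and $x''=x-x'$.

To estimate $S_LPx'$, we sum $|S_L(t,m)|$ over $0\le m\le2K_1L$, using the classes from Lemma 4.

* In Class 1, use (5.9) and (5.7), with the dyadic decomposition from Lemma 3 and $R=2L^{2/3}$. The sum is $\lesssim\log L+R^{1/4}\lesssim L^{1/6}$.
* In Class 2, the entries are $\lesssim L^{-1}d(t)^{-1/4}d(m)^{-1/4}$. The sum is $\lesssim d(t)^{-1/4}\le L^{1/6}$.
* In Class 3, the entries are $\lesssim1/|t-m|$. The sum is $\lesssim\log L$.

Together with the bounded diagonal, this gives $\|S_LPx'\|_\infty\lesssim L^{1/6}$.

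Since $M(\chi)x=x$, we have $(I-M(\chi))x''=M(\chi)(\phi x)-\phi M(\chi)x$. The kernel of $M(\chi)$ decays rapidly, and $\|\phi(\cdot-n)-\phi\|_2\lesssim|n|L^{-1/2}$. So this sequence has $\ell_2$ norm $O(L^{-1/2})$, and the same holds for its image under $S_LP$.

Finally, Lemma 1(i) and the equality $|f|=1$ on $E$ give
$$S_LPM(\chi)x''=M(\chi)x''-M(f)(I-P)M(\bar f\chi)x''.$$
The first term is bounded in $\ell_\infty$. Two integrations by parts show that the kernel of $M(\bar f\chi)$ is $O(n^{-2})$ at the lags $|n|\ge K_1L$. Since $x''$ is supported on $t\ge K_1L$, the sequence $M(\bar f\chi)x''$ is $O(1/(L+|t|))$ for $t<0$. As $|f|\le1$, the second term has $\ell_2$ norm $O(L^{-1/2})$. Hence $\|S_LPx''\|_\infty\lesssim1$. $\Box$

*Proof of Theorem 3.* Let $4/3<p<4$ and $|\zeta|>1$. The number $1-1/\zeta$ has positive real part and modulus less than $2$. So it equals $e^{-\lambda}$ for some $\lambda$ satisfying (5.4), and
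$$\zeta-A=(\zeta-1)\big(A+e^\lambda(I-A)\big).$$
Lemma 4(iii) gives the resolvent estimate.

By the theorem of Nagy and Zemánek [16] and Lyubich [17], a bounded operator on a Banach space that satisfies this estimate for all $|\zeta|>1$ (the Ritt condition) has $\|A^n\|$ and $n\|A^{n+1}-A^n\|$ bounded. Convergence follows from (2.3) and the observation.

Conversely, suppose that the iterations converge for all $x\in\ell_p^{BL}$. By the Banach–Steinhaus theorem, $\|A^nPx\|_p\le C\|x\|_p$ on this space, uniformly in $n$. Therefore
$$\|Px-y_\rho\|_p=\Big\|\sum_{n\ge0}\frac{\rho}{(1+\rho)^{n+1}}A^nPx\Big\|_p\le C\|x\|_p$$
for all $\rho>0$. By Theorem 1(ii), this forces $4/3<p<4$. $\Box$

*Proof of Theorem 4.* Statement (i) follows from Lemma 4(ii). For the convergence, use density together with $\|d^{1/4}S_\lambda y\|_p\lesssim\|S_\lambda y\|_2\to0$ for finitely supported $y\in\ell_p^+$.

For (ii), we have $Px-\bar y_n=\bar S_nPx$, where $\bar S_n=n^{-1}\sum_{k=n+1}^{2n}S_k$. For these $k$,
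$$d_k(t)\ge\min\Big\{1,\ \min_{\theta\in\Theta}\frac{1+|t-\theta k|}{2n}\Big\}.$$
It follows that, uniformly in $t$ and $n$,
$$\frac1n\sum_{k=n+1}^{2n}d_k(t)^{-1/2}\lesssim1+n^{-1/2}\sum_{j=1}^nj^{-1/2}\lesssim1.$$

Let $p\ge2$. Then $q\le2$ and $d_k^{-q/4}\lesssim d_k^{-1/2}$. By Lemma 4(ii) and Hölder's inequality, for $y\in\ell_p^+$ and $u\in\ell_q^+$,
$$|\langle\bar S_ny,u\rangle|\lesssim\|y\|_p\,\frac1n\sum_k\|d_k^{-1/4}u\|_q\le\|y\|_p\Big(\sum_t|u(t)|^q\,\frac1n\sum_kd_k(t)^{-q/4}\Big)^{1/q}\lesssim\|y\|_p\|u\|_q.$$
So $\|\bar S_n\|_p\lesssim1$ for $p\ge2$. The matrix $\bar S_n$ is Hermitian, and duality gives the same for $1<p<2$. The observation gives the convergence. $\Box$

## VI. Discussion and future development

The range $4/3<p<4$ is the same for every band made of finitely many arcs. The reason is the strict convexity of $\tau$: all its critical points are nondegenerate, and identity (5.8) prevents different arcs from making the growth worse.

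The same exponents arise in two different ways. For the iterations, they are visible in the spectrum of $A$ on $\ell_p$, which is determined by the jumps at the band edges. The regularized equation is solvable for every $1<p<\infty$, and its divergence comes from the critical frequencies in the interior of the band.

The growth in Theorems 1 and 2 is slow, and we have not computed the constants. The results concern exact data and the infinite matrix $A$. We leave three questions for future research:

* bounds uniform in both $\rho$ and the truncation size for the finite sections used in [1];
* the exact growth of $\|A^n\|_4$;
* the corresponding theorems in continuous time.
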